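\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Iteration Complexity of the Majorization-Minimization Algorithm for Fused Lasso Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine how many iterations the majorization-minimization (MM) algorithm of Yu, Won, Lee, Lim and Yoon needs for fused lasso regression (FLR). The algorithm uses a small perturbation $\eps$, and general bounds for such methods grow like $1/\eps$. We show that the true dependence is logarithmic. For every design matrix and penalty graph, the objective error at any iteration $r\ge C\log(1/\eps)$ is at most $C(\eps+r^{-2})$, and for almost every response it is at most $C\eps$. Here $C$ depends only on the problem and on a bound for the initial value. Matching lower bounds on the number of iterations hold for every problem that is not solved by zero. All results hold with any number of preconditioned conjugate gradient steps per iteration, even one. We also identify the minimizer that the algorithm selects. For the standard FLR, we give a bound that is polynomial in the dimension and in $\log(1/\eps)$.

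\vskip0.5cm
\noindent{\bf keywords:} fused lasso regression; iteration complexity; iteratively reweighted least squares; preconditioned conjugate gradient.
\end{abstract}

\section{Introduction}

The fused lasso of \citet{Tib05} estimates regression coefficients that are both sparse and locally constant. For a response $y\in\mathbb{R}^n$, a design $X\in\mathbb{R}^{n\times p}$ and a graph with edge set $E$, fused lasso regression (FLR) asks for a minimizer of
\begin{equation}\label{eqn:obj}
f(\beta)=\frac12\|y-X\beta\|^2+\lambda_1\sum_{j=1}^p|\beta_j|+\lambda_2\sum_{(j,k)\in E}|\beta_j-\beta_k| .
\end{equation}
The \emph{standard FLR} is the case of a chain graph. We write $f^*$ for the minimum value and $S$ for the set of minimizers.

\citet{Yu13} solve \eqref{eqn:obj} by majorization-minimization (MM). Following \citet{HL05}, they smooth the absolute values with a perturbation $\eps>0$ and majorize the result by a quadratic. This is a form of iteratively reweighted least squares (IRLS). Their Theorem 1 states that the iterates $\beta^{(r)}$ approach a minimizer when first $r\to\infty$ and then $\eps\to0$. It gives no rate, and it does not say how $r$ must grow with $1/\eps$ or which minimizer is obtained. It also assumes exact linear solves, whereas their parallel implementation uses a truncated preconditioned conjugate gradient (PCG) method.

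The difficulty is that the unperturbed iteration has fixed points that are not optimal, because a zero coefficient stays zero and fused coefficients stay fused. Near such a point the objective may fall by only $O(\eps)$ per iteration. Accordingly, the known bounds for general designs are of order $1/\eps$. Yet \citet{Yu13} use $\eps=10^{-8}$ and report at most about a hundred iterations.

We show that each such point delays the algorithm for only $O(\log(1/\eps))$ iterations. Our main result (Theorem \ref{thm:main}) is that, for each problem with $0\notin S$ and for $C\eps\le\delta\le c$, the number of iterations needed for accuracy $\delta$ from the worst initial value has exact order
\[
\log(1/\eps)\qquad\text{or}\qquad\log(1/\eps)+\delta^{-1/2}.
\]
An explicit condition decides between the two cases, and the first case holds for almost every $y$. The algorithm is not modified, nothing is assumed about $X$, and PCG may be stopped after any positive number of steps.

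Three further results complete the picture. First, the two limits can be taken jointly for all problems if and only if $r/\log(1/\eps)\to\infty$ (Corollary \ref{cor:joint}). Second, the selected minimizer is the weighted analytic center of $S$, and it is approached on the time scale $1/\eps$ when $S$ is not a single point (Theorem \ref{thm:center}). Third, for the standard FLR, the number of iterations is at most $\log^2(1/\eps)$ times a universal polynomial in $p$, $1/\delta$ and the scale of the data (Theorem \ref{thm:chain}).

Section 2 surveys earlier guarantees. Section 3 describes the algorithm and establishes its rates. Section 4 treats the standard FLR, and Section 5 concludes. The longer proofs are in Appendix A.

\section{Review of the existing convergence results}

\paragraph{General designs} ~\\
For a fixed smoothing parameter, \citet{CM99} prove linear convergence in total variation restoration, with a factor that depends on that parameter. For the smoothing $(t^2+\eps^2)^{1/2}$, \citet{Beck15} bounds the error in the smoothed objective by $O(1/(\eps r))$. He also gives a better constant that is valid asymptotically. Taking $\eps$ of order $\delta$ yields $O(\delta^{-2})$ iterations, the order obtained by \citet{Burke15} as well. These are the closest non-asymptotic results known to us. With the same choice of $\eps$, Theorem \ref{thm:main} gives $O(\delta^{-1/2})$ iterations always and $O(\log(1/\delta))$ almost always, although our constants are less explicit.

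\paragraph{Recovery conditions and modified iterations} ~\\
Under a null space property, IRLS with adaptive smoothing converges linearly for basis pursuit, both locally \citep{DDFG10} and globally \citep{KMS21}. \citet{KMS26} obtain such rates for the nuclear norm. Without a recovery condition, quantitative bounds are available for damped or otherwise altered weight updates \citep{SV16,BBKKM19,EV19}. Outside the IRLS family, the proximal gradient method converges linearly on problems such as \eqref{eqn:obj} \citep{LP18}, but it needs the proximal map of the whole penalty.

\paragraph{Inexact linear solves} ~\\
\citet{FPRW16} prove convergence of IRLS with conjugate gradient solves whose tolerances tend to zero. They give no rate for the penalized problem. \citet{PSK26} prove convergence with search spaces of bounded dimension when the smoothing is fixed. We know of no earlier bound for truncated solves that is logarithmic in $1/\eps$.

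\paragraph{Related tools} ~\\
The exponents in Lemma \ref{lem:grad} correspond to the Kurdyka--{\L}ojasiewicz exponents $1/2$ and $3/4$ found by \citet{OLPW24} for the Hadamard parametrization. Proposition \ref{prop:generic} is in the spirit of the genericity arguments of \citet{TT12}. Convergence of a smoothing path to an analytic center is familiar from barrier methods \citep{McL80}, and rounding with a common offset, used in Lemma \ref{lem:chain}, is a standard device \citep{BTV99}. The main new ingredients are Proposition \ref{prop:step}(ii) and Lemma \ref{lem:escape}.

\section{MM algorithm and its complexity}

\subsection{MM algorithm}

We treat the slightly more general objective
\[
f(\beta)=\frac12\|y-X\beta\|^2+\sum_{e=1}^m a_e|z_e|,\qquad z=D\beta,
\]
where $a_e>0$ and $D\in\mathbb{R}^{m\times p}$ has rank $p$. This covers \eqref{eqn:obj} whenever $\lambda_1>0$, which is also assumed in Proposition 1 of \citet{Yu13}. Let $\Lambda={\rm diag}(a_e)$, $a_+=\sum_ea_e$ and $a_-=\min_ea_e$. Throughout, $0<\eps\le1/2$, $L=\log(1/\eps)$ and $\|h\|_A^2=h^TAh$.

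The perturbed objective $f_\eps$ replaces $|t|$ by $\phi(t)=|t|-\eps\log(1+|t|/\eps)$. Since $\phi''(t)=\eps/(|t|+\eps)^2>0$, it has a unique minimizer $\hb_\eps$. At a point $\beta$, put
\begin{gather*}
w_e=|z_e|+\eps,\qquad W={\rm diag}(w_e),\qquad M=D^T\Lambda W^{-1}D,\qquad Q=X^TX+M,\\
b=b(\beta)=X^T(y-X\beta),\qquad \rho=-\nabla f_\eps(\beta)=b-M\beta,\qquad G=\|\rho\|_{M^{-1}} .
\end{gather*}
Concavity of $t\mapsto\phi(\sqrt t)$ gives
\begin{equation}\label{eqn:major}
\phi(t)\le\phi(z_e)+\frac{t^2-z_e^2}{2w_e},\qquad\text{hence}\qquad
f_\eps(\beta+h)\le f_\eps(\beta)-\ip{\rho}{h}+\frac12\|h\|_Q^2 .
\end{equation}
An iteration chooses an integer $k\ge1$ and moves to $\beta^+=\beta+\Delta$, where $\Delta$ minimizes the last expression over
\[
\mathcal{K}={\rm span}\{(M^{-1}Q)^jM^{-1}\rho:\ 0\le j<k\}.
\]
In exact arithmetic this is the result of $k$ PCG steps for the system $Q\beta^+=X^Ty$, started at $\beta$ and preconditioned by $M$, as in Algorithm 2 of \citet{Yu13}. The choice $k=p$ is the exact solve of their Algorithm 1. We allow $k$ to vary arbitrarily between iterations.

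Fix $R>\max_{\hb\in S}\|\hb\|$ and suppose $\|\beta^{(0)}\|\le R$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(X,y,D,\Lambda,R)$, and never on $\eps$, $r$, $\beta^{(0)}$ or the choices of $k$.

We use two classical facts.
\begin{itemize}
\item[(F1)] For a positive diagonal $\Theta$, the matrix $(D^T\Theta D)^{-1}D^T\Theta$ is a convex combination of the maps $v\mapsto D_J^{-1}v_J$, where $D_J$ ranges over the nonsingular $p\times p$ submatrices of $D$ \citep{BT90}.
\item[(F2)] The distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. The constant does not depend on the right-hand side \citep{Hof52}.
\end{itemize}

The first proposition shows that a truncated PCG run is a damped reweighting step with a slightly altered right-hand side.

\begin{proposition}\label{prop:step}
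There are $\kappa,U\ge1$ and a closed ball $\ball$, depending only on $(X,y,D,\Lambda,R)$, such that $\ball$ contains $S$, every $\hb_\eps$ and all iterates. On $\ball$ we have $cI\preceq M\preceq Q\preceq\kappa M$ and $0\le f-f_\eps\le C\eps L$. Every iteration satisfies the following.
\begin{itemize}
\item[(i)] $f_\eps(\beta^+)\le f_\eps(\beta)-\frac12\|\Delta\|_Q^2$ and $G^2/\kappa\le\|\Delta\|_Q^2\le G^2$.
\item[(ii)] $\beta^+=(1-\nu)\beta+\nu\beta'$ with $1/\kappa\le\nu\le1$ and $D\beta'=Wu$, where
\[
\|u\|_\infty\le U,\qquad\|D^T\Lambda u-b\|\le CG .
\]
\end{itemize}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:step}.
\end{proof}

We call $u$ the \emph{multiplier} of the iteration.

Next we describe $S$. Take $\hb\in S$ and put $\mu=X\hb$ and $b^*=b(\hb)$. By optimality, $b^*=D^T\Lambda u^*$ for some $u^*$ with $\|u^*\|_\infty\le1$ and $u_e^*(D\hb)_e=|(D\hb)_e|$. Expanding the square gives
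\begin{equation}\label{eqn:gap}
\gap(\beta):=f(\beta)-f^*=\tfrac12q^2+P,\qquad q=\|X\beta-\mu\|,\quad P=\sum_ea_e(|z_e|-u_e^*z_e)\ge0 .
\end{equation}
Hence $\mu$, $b^*$ and $P=\sum_ea_e|z_e|-\ip{b^*}{\beta}$ do not depend on these choices. The set $K=\{P=0\}$ is a polyhedral cone, and $S=\{\beta\in K:X\beta=\mu\}$. On $K$, a nonzero $z_e$ has sign $u_e^*$, so there is no cancellation in sums of elements of $K$. Let
\[
V(\beta)=\{h:(Dh)_e=0\text{ whenever }(D\beta)_e=0\}.
\]
We call the problem \emph{regular} if $XK\subset XV(\hb)$ for every $\hb\in S$. A regular problem may have many minimizers.

\begin{proposition}\label{prop:generic}
For fixed $X$, $D$ and $\Lambda$, the problem is regular for all $y$ outside a finite union of affine hyperplanes.
\end{proposition}
\begin{proof}
The subspace $V^*=\{h:(Dh)_e=0\text{ whenever }|u_e^*|<1\}$ contains $K$ and $V(\hb)$. If regularity fails at $\hb$, some $h\in V^*$ satisfies $0\ne Xh\perp XV(\hb)$. Choose one such $h$ for each of the finitely many possible pairs $(V^*,V(\hb))$. Since $\mu\in XV(\hb)$,
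\[
\ip{y}{Xh}=\ip{b^*}{h}=\sum_{e:|u^*_e|=1}a_eu_e^*(Dh)_e .
\]
The right side has finitely many possible values.
\end{proof}

\subsection{Convergence}

Near a non-optimal fixed point, the progress of small coordinates may be hidden in $f_\eps$ by the slow motion of large ones. We therefore replace the squared error by a linear function, chosen so that the slow coordinates contribute almost nothing. This is done by rounding the multiplier.

Fix $\bar b\in\mathbb{R}^p$, numbers $0<\gamma\le\theta$, and $\bar\Lambda={\rm diag}(\bar a_e)$ with $a_e/2\le\bar a_e\le2a_e$. We call $\bar u$ a \emph{rounding} of $u$ if
\begin{equation}\label{eqn:round}
D^T\bar\Lambda\bar u=\bar b,\qquad\|u-\bar u\|_\infty\le\theta,\qquad
(u_e-s)(\bar u_e-s)\ge\gamma|\bar u_e-s|
\end{equation}
for all $e$ and both $s=\pm1$.

\begin{lemma}\label{lem:escape}
Let $0<\alpha\le1$ and $\theta=\alpha^2a_-/(896a_+)$. Suppose that the multipliers of $N$ consecutive iterations have roundings with $\|\bar u\|_\infty\ge1+\alpha$, all for the same $(\bar b,\bar\Lambda,\gamma)$. Then $N\le CL/\gamma$.
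\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:escape}.
\end{proof}

Only finitely many vectors $\bar b$ are needed, and this gives the global part of the analysis.

\begin{lemma}\label{lem:global}
For each $\delta>0$ there are $\eps_\delta,C_\delta>0$, depending only on $\delta$ and $(X,y,D,\Lambda,R)$, such that $\gap(\beta^{(r)})\le\delta$ whenever $\eps\le\eps_\delta$ and $r\ge C_\delta L$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:global}.
\end{proof}

Close to $S$ we have gradient inequalities that are uniform in $\eps$.

\begin{lemma}\label{lem:grad}
There is $\delta_0>0$ such that $G^2\ge c\gap^{3/2}$ at every $\beta\in\ball$ with $2a_+\eps\le\gap\le\delta_0$. If the problem is regular, then $G^2\ge c\gap$ at these points.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:grad}.
\end{proof}

Working with $f_\eps$ itself would lose a factor $L$ in the final accuracy, so we modify it. Let $T$ be the set of $e$ for which $z_e$ is not identically zero on $K$. With $\log_+=\max(\log,0)$, define
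\[
F(\beta)=\gap(\beta)+\eps\sum_{e\in T}a_e\log_+\frac{\sqrt\eps}{w_e}-\eps\sum_{e\notin T}a_e\log\frac{w_e}{\eps}.
\]

\begin{lemma}\label{lem:merit}
On $\ball$ we have $\gap/2-C\eps\le F\le C$. If moreover $\gap\le\delta_0$ and $F\ge C\eps$, then $G^2\ge cF^{3/2}$. Every iteration satisfies
\begin{align}
\gap(\beta^+)&\le\gap(\beta)-\tfrac14\|\Delta\|_Q^2+a_+\eps,\label{eqn:decE}\\
F(\beta^+)&\le F(\beta)-\tfrac14\|\Delta\|_Q^2+a_+\eps^{3/2}.\label{eqn:decF}
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:merit}.
\end{proof}

We can now state the main result. For any rule for choosing $k$, let $N(\eps,\delta)$ be the least $N$ such that $\gap(\beta^{(r)})\le\delta$ for all $r\ge N$ and all $\|\beta^{(0)}\|\le R$.

\begin{theorem}\label{thm:main}
(i) For every $\eps\in(0,1/2]$ and every $r\ge C\log(1/\eps)$,
\[
f(\beta^{(r)})-f^*+{\rm dist}(\beta^{(r)},S)^2\le
\begin{cases}
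C\eps&\text{if the problem is regular,}\\
C(\eps+r^{-2})&\text{in all cases.}
\end{cases}
\]
(ii) Suppose $0\notin S$. For $C\eps\le\delta\le c$,
\[
N(\eps,\delta)\asymp
\begin{cases}
\log(1/\eps)&\text{if the problem is regular,}\\
\log(1/\eps)+\delta^{-1/2}&\text{otherwise,}
\end{cases}
\]
where $\asymp$ means that the ratio of the two sides lies between $c$ and $C$.
\end{theorem}

\begin{proof}
(i) By (F2), ${\rm dist}(\beta,S)\le C(q+P)\le C\sqrt\gap$ on $\ball$, so it is enough to bound $\gap$. Since $\gap$ is bounded on $\ball$, we may assume $\eps\le\eps_{\delta_0}$. By Lemma \ref{lem:global}, $\gap\le\delta_0$ from some iteration $r_1\le CL$ onward.

In the regular case, \eqref{eqn:decE}, Proposition \ref{prop:step}(i) and Lemma \ref{lem:grad} give $\gap(\beta^+)\le(1-c)\gap(\beta)+3a_+\eps$ from then on. After $CL$ more iterations, $\gap$ is and remains at most $C\eps$.

In general, Lemma \ref{lem:merit} gives a constant $C_1$ such that $F(\beta^+)\le F-cF^{3/2}$ whenever $F\ge C_1\eps$. While $F$ stays above this level, $F^{-1/2}$ grows by at least $c/2$ per iteration. Once $F$ falls below it, \eqref{eqn:decF} keeps $F\le(C_1+a_+)\eps$. Hence $F(\beta^{(r_1+j)})\le C(\eps+j^{-2})$. The claim follows for $r\ge2r_1$, because $\gap\le2F+C\eps$.

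(ii) The upper bounds follow from (i). For the lower bounds, Proposition \ref{prop:step}(ii) gives
\begin{equation}\label{eqn:growth}
w_e^+\le(U+1)w_e\quad\text{for every }e .
\end{equation}
Start at $\beta^{(0)}=0$. Then $\|\beta^{(r)}\|\le C\sqrt\eps$ for $r\le L/(2\log(U+1))$. For these $r$ and small $\delta$ we have $\gap(\beta^{(r)})\ge\gap(0)/2>\delta$. Thus $N(\eps,\delta)\ge cL$.

Suppose now that regularity fails at $\hb$. Let $\Pi$ be the orthogonal projection onto $(XV(\hb))^\perp$ and let $Z=\{e:(D\hb)_e=0\}$. Since $\Pi X$ vanishes on $V(\hb)$,
\begin{equation}\label{eqn:proj}
\|\Pi Xh\|\le C\max_{e\in Z}|(Dh)_e|\quad\text{for all }h.
\end{equation}
Some $d\in K$ has $\Pi Xd\ne0$. After adding a small element of $K$ and rescaling, we may assume that $Dd$ has support $T$ and that $\|\Pi Xd\|=4$.

Put $\tau=\sqrt\delta\ge\sqrt\eps$ and $\beta^{(0)}=\hb+\tau d$, which has norm at most $R$ for small $\delta$. At this point $P=0$ and $w_e\ge c\tau$ on $T$, so $F\le C\tau^2$. For $r\le1/\tau$, \eqref{eqn:decF} and $F\ge-C\eps$ show that the sum of $\|\Delta\|_Q^2$ over the first $r$ iterations is at most $C\tau^2$. Fix $e\in Z$ and let $x=\max_{i\le r}|z_e^{(i)}-z_e^{(0)}|$. During these iterations $w_e\le C\tau+x$, so the Cauchy--Schwarz inequality gives
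\[
x^2\le Cr(\tau+x)\tau^2,\qquad\text{hence}\qquad x\le C\tau\sqrt{r\tau}.
\]
For $r\le c/\tau$, \eqref{eqn:proj} now yields $\|\Pi X(\beta^{(r)}-\beta^{(0)})\|\le2\tau$. Therefore $q\ge2\tau$ and $\gap(\beta^{(r)})\ge2\delta$. Thus $N(\eps,\delta)\ge c\delta^{-1/2}$.
\end{proof}

\begin{corollary}\label{cor:joint}
Let $\eps_j\to0$, and let $\beta_j$ be the result of $r_j$ iterations with perturbation $\eps_j$. Then $f(\beta_j)\to f^*$ for every FLR problem with $\lambda_1>0$ and every initial value if and only if $r_j/\log(1/\eps_j)\to\infty$. In that case also $f_{\eps_j}(\beta_j)\to f^*$ and ${\rm dist}(\beta_j,S)\to0$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}(i) and $|f-f_\eps|\le C\eps L$. Suppose instead that $r_j\le A\log(1/\eps_j)$ along a subsequence. Take $n=p=1$, $X=\lambda_1=1$, $y=\exp(1/(2A))$ and $\beta^{(0)}=0$. Then $0\le\beta^+=yw/(1+w)\le y(\beta+\eps)$. Hence $\beta_j\le r_jy^{r_j}\eps_j\le r_j\sqrt{\eps_j}\to0$ along the subsequence, whereas the minimizer is $y-1>0$.
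\end{proof}

The logarithmic delay also occurs with the initial value $\beta_j^{(0)}=X_j^Ty/X_j^TX_j$ of \citet{Yu13}. For $X={\rm diag}(1,2)$, $y=(2,4)^T$ and $(\lambda_1,\lambda_2)=(1,0.1)$, this value is the fused point $(2,2)$. The minimizer is $(1.1,1.725)$, so \eqref{eqn:growth} forces $cL$ iterations.

With exact solves, Theorem \ref{thm:main}(i) extends in two ways. First, its constants do not depend on $R$. Indeed, $\beta^{(1)}$ is a weighted least squares fit on the rows of $X$ and $D$, so (F1) bounds it independently of $\beta^{(0)}$ and $\eps$. Second, it covers $\lambda_1=0$ provided $\ker X\cap\ker D=\{0\}$. Minimizing over the component of $\beta$ in $\ker D$ replaces $X$ and $y$ by their projections onto $(X\ker D)^\perp$. The other component then follows the same algorithm with an injective $D$.

Finally we identify the limit. Let $T_0$ be the set of $e$ for which $z_e$ is not identically zero on $S$. The function $\sum_{e\in T_0}a_e\log(u_e^*z_e)$ is finite somewhere on the compact set $S$, and it is strictly concave where it is finite. Its unique maximizer $\beta^\circ$ is the weighted analytic center of $S$.

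\begin{theorem}\label{thm:center}
We have $\hb_\eps\to\beta^\circ$ as $\eps\to0$, and $\|\beta^{(r)}-\hb_\eps\|\le C\exp(-c\eps r)$ for all $r$ and $\eps$. Hence $\beta^{(r)}\to\beta^\circ$ whenever $\eps\to0$ and $\eps r\to\infty$. If $S$ is not a single point, then for each small $\eps$ there is an initial value with $\|\beta^{(r)}-\beta^\circ\|\ge c$ for all $r\le c/\eps$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:center}.
\end{proof}

\section{A polynomial bound for the standard FLR}

The constants of Theorem \ref{thm:main} come partly from compactness, so they say nothing about the role of the dimension. On a chain, the roundings can be constructed directly. In this section $p\ge2$ and $\lambda_1,\lambda_2,\delta>0$, and we put
\[
\Xi=\max\{p,\ \|X\|,\ \|y\|,\ R,\ \lambda_1,\ \lambda_1^{-1},\ \lambda_2,\ \lambda_2^{-1},\ \delta^{-1}\}.
\]
Here and in Appendix \ref{app:chain}, $C$ and $1/c$ are bounded by absolute powers of $\Xi$. The proofs of Proposition \ref{prop:step} and Lemma \ref{lem:escape} give constants of this kind, including $\kappa$, $U$ and the radius of $\ball$. To see this, note that $\|h\|\le\|Dh\|\le3\|h\|$. Also $D$ is totally unimodular, so the matrices $D_J^{-1}$ in (F1) have entries $0,\pm1$.

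\begin{lemma}\label{lem:chain}
For the standard FLR, let $0<\theta<1$ and $b^0\in\mathbb{R}^p$. There are $\bar b$, $\bar\Lambda$ and $\gamma\in[c\theta,\theta]$ such that every $u$ with $\|u\|_\infty\le U$ and $\|D^T\Lambda u-b^0\|_1\le c\theta$ has a rounding.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:chain}.
\end{proof}

\begin{theorem}\label{thm:chain}
There is an absolute constant $k_0$ with the following property. For every standard FLR problem and any numbers of PCG steps, $f(\beta^{(r)})\le f^*+\delta$ whenever $\eps\le\Xi^{-k_0}$ and $r\ge\Xi^{k_0}\log^2(1/\eps)$.
\end{theorem}
\begin{proof}
Let $\hb\in S$ and $\hat z=D\hb$. Convexity gives $\gap\le\ip{b}{\hb-\beta}+\sum_ea_e(|z_e|-|\hat z_e|)$. By Proposition \ref{prop:step}(ii),
\[
\ip{b}{\hb}\le\|u\|_\infty\sum_ea_e|\hat z_e|+CG .
\]
Since $|z_e|-\eps\le z_e^2/w_e\le|z_e|$, we also have
\[
\ip{b}{\beta}=\ip{\rho}{\beta}+\|\beta\|_M^2\ge\sum_ea_e|z_e|-a_+\eps-CG .
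\]
Thus $\gap\le C\max(\|u\|_\infty-1,0)+a_+\eps+CG$. So there is $\alpha\in[c,1]$ such that $\|u\|_\infty\ge1+2\alpha$ whenever $\gap\ge\delta/2$ and $\eps,G\le c$.

Take $\theta$ as in Lemma \ref{lem:escape}. Take an integer $N\le CL$ that exceeds the bound of that lemma for every $\gamma$ allowed in Lemma \ref{lem:chain}. Consider a block of $N$ consecutive iterations, each starting from a point with $\gap\ge\delta/2$. Let $\zeta$ be the decrease of $f_\eps$ over the block, and let $b^0$ be the first value of $b$. By Proposition \ref{prop:step} and the Cauchy--Schwarz inequality, throughout the block
\[
G\le C\sqrt\zeta,\qquad\|D^T\Lambda u-b^0\|_1\le C\sqrt{N\zeta}.
\]
If $\zeta\le c/N$, then Lemma \ref{lem:chain} rounds all $N$ multipliers, and the roundings satisfy $\|\bar u\|_\infty\ge1+2\alpha-\theta\ge1+\alpha$. This contradicts Lemma \ref{lem:escape}.

Each such block therefore lowers $f_\eps$ by at least $c/N$. Since $0\le f_\eps\le C$, an iterate with $\gap<\delta/2$ appears within $CN^2$ iterations. As $f_\eps$ does not increase, all later iterates have $\gap\le\delta/2+C\eps L\le\delta$.
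\end{proof}

\section{Conclusion}

We have found the exact order of the number of MM iterations for every fused lasso problem that has $\lambda_1>0$ and is not solved by zero. The perturbation costs an additive term of order $\log(1/\eps)$, and for almost every response there is no other term. Truncating PCG does not change these orders. The constants in Theorem \ref{thm:main} are not explicit, and the exponent in Theorem \ref{thm:chain} is large, so the results describe orders of growth and do not predict actual iteration counts. We do not know whether a bound polynomial in $p$ and $\log(1/\eps)$ holds for the two-dimensional lattice or for general graphs.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:step}}\label{app:step}

Minimization over the subspace $\mathcal K$ gives $\ip{\rho}{\Delta}=\|\Delta\|_Q^2$. With \eqref{eqn:major}, this proves the first claim of (i). Since $|t|/2-\eps\le\phi(t)\le|t|$, every iterate, every $\hb_\eps$ and every point of $S$ satisfies
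\[
\sum_ea_e|z_e|\le2\max_{\|\beta\|\le R}f(\beta)+a_+ .
\]
This gives $\ball$. On $\ball$ we have $w_e\le C$, which implies the stated bounds on $M$, $Q$ and $f-f_\eps$. Also $G\le\|b\|_{M^{-1}}+\|\beta\|_M\le C$.

The quadratic in \eqref{eqn:major} decreases by $\frac12\|\Delta\|_Q^2$. This is at least its decrease at $h=M^{-1}\rho/\kappa$, which is at least $G^2/(2\kappa)$. It is at most the unrestricted decrease $\frac12\|\rho\|_{Q^{-1}}^2\le G^2/2$. This proves (i).

For (ii), if $\rho=0$ take $\nu=1$ and $\xi=0$ in the last paragraph below. Otherwise we may assume $k=\dim\mathcal K\le p$. Let $h_0=M^{-1}\rho$ and $A=M^{-1}X^TX$. In the $M$-inner product, $M^{-1}Q=I+A$ is self-adjoint with spectrum in $[1,\kappa]$. Write $\Delta=\pi(I+A)h_0$ with $\deg\pi<k$, and let $\chi(t)=1-t\pi(t)$. Optimality says that $\chi(I+A)h_0$ is $M$-orthogonal to $\mathcal K$. The vector $h_0$ is cyclic for the compression of $I+A$ to $\mathcal K$. Hence $\chi(t)=\prod_{i=1}^k(1-t/t_i)$, where the $t_i\in[1,\kappa]$ are the eigenvalues of that compression. In particular,
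\[
\nu:=\pi(1)=1-\prod_i(1-1/t_i)\in[1/\kappa,1].
\]
Write $\pi(1+s)=\nu+s\pi_1(s)$ and $\xi=\nu^{-1}X\pi_1(A)h_0$. Then $\Delta=\nu M^{-1}(\rho+X^T\xi)$.

To bound $\xi$, note that $|1-t/t_i|\le1$ on $[1,2]$. There $|\chi|\le1$, $|\chi'|\le p$ and $|\pi'|\le p+2$. Treating $s\le1$ and $s>1$ separately gives
\[
s\pi_1(s)^2\le(p+2)^2+2\pi(1+s)^2\qquad(s\ge0).
\]
By the spectral theorem, $\nu^2\|\xi\|^2\le(p+2)^2G^2+2\|\Delta\|_M^2\le(p+3)^2G^2$.

Now put $\beta'=M^{-1}(b+X^T\xi)$ and $u=W^{-1}D\beta'$. Then $\beta^+=(1-\nu)\beta+\nu\beta'$ and $D^T\Lambda u=b+X^T\xi$. Finally, $\Lambda u=(M^{-1}D^T\Lambda W^{-1})^T(b+X^T\xi)$ is bounded by (F1). \qed

\subsection{Proof of Lemma \ref{lem:escape}}\label{app:escape}

Define
\[
H(\beta)=\sum_e\bar a_e\phi(z_e)-\ip{\bar b}{\beta},\qquad H_0(\beta)=\sum_e\bar a_e|z_e|-\ip{\bar b}{\beta}.
\]
Consider one of the $N$ iterations, and let $z'=D\beta'=Wu$. By \eqref{eqn:round},
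\[
H(\beta')-H(\beta)=\sum_e\bar a_e\Gamma_e,\qquad\Gamma_e=\phi(z_e')-\phi(z_e)-\bar u_e(z_e'-z_e).
\]
Choose $s_e=\pm1$ with $z_e=s_e|z_e|$, and put $g_e=|\bar u_e-s_e|$. Dropping the index $e$, we claim that
\begin{align}
\Gamma&\le14\theta\eps-\gamma gw/4&&\text{always},\label{eqn:sc1}\\
\Gamma&\le14\theta\eps-\alpha^2\eps/4&&\text{if }|\bar u|\ge1+\alpha.\label{eqn:sc2}
\end{align}

Suppose first that $g<4\theta$. As $4\theta\le\alpha$, only \eqref{eqn:sc1} is at issue. By symmetry let $s=1$. Then $u\ge1-5\theta\ge1/2$, so $z,z'\ge0$, and $z'-z=w(u-1)+\eps$. Using \eqref{eqn:round},
\[
\Gamma=(1-\bar u)\{w(u-1)+\eps\}-\eps\log(u+\eps/w)\le-\gamma gw+4\theta\eps+10\theta\eps .
\]

Suppose next that $g\ge4\theta$. Let $t=z/w$, so that $|t|<1$ and $|t-s|=\eps/w$. By \eqref{eqn:major},
\[
\Gamma\le\frac w2\{(u-\bar u)^2-(t-\bar u)^2\}\le\frac w2\{\theta^2-(t-\bar u)^2\}.
\]
If $w\ge2\eps/g$, then $|t-\bar u|\ge g/2\ge2\theta$, so
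\[
\Gamma\le-w(t-\bar u)^2/4\le-wg^2/16\le-\gamma gw/4 .
\]
If $w<2\eps/g$, then $\Gamma\le\theta\eps/4-w(t-\bar u)^2/2$ and $\gamma gw/4\le\theta\eps/2$. Both cases give \eqref{eqn:sc1}. They also give \eqref{eqn:sc2}, since there $w\ge\eps$ and $|t-\bar u|\ge\alpha$.

Use the average of \eqref{eqn:sc1} and \eqref{eqn:sc2} at one index with $|\bar u_e|\ge1+\alpha$, and use \eqref{eqn:sc1} at the others. Since $|H_0(\beta)|=|\sum_e\bar a_e(s_e-\bar u_e)z_e|\le\sum_e\bar a_eg_ew_e$, we obtain
\[
H(\beta')-H(\beta)\le-\frac\gamma8|H_0(\beta)|+28\theta a_+\eps-\frac{\alpha^2a_-\eps}{16}
=-\frac\gamma8|H_0(\beta)|-28\theta a_+\eps .
\]
The function $H$ is convex, $\nu\ge1/\kappa$ and $\theta\ge\gamma$. Hence
\begin{equation}\label{eqn:drift}
H(\beta^+)\le H(\beta)-c\gamma\{|H_0(\beta)|+\eps\}.
\end{equation}

The rounding may change between iterations, but $H$ does not. From $\|\bar u\|_\infty\le U+1$ we get $\|\bar b\|\le C$. So on $\ball$ we have $|H|\le C$ and $|H-H_0|\le C_1\eps L$ for some $C_1\ge1$. By \eqref{eqn:drift}, the decreasing sequence of values of $H$ passes through at most three stages.
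\begin{itemize}
\item While $H>2C_1\eps L$, we have $H(\beta^+)\le(1-c\gamma/2)H(\beta)$.
\item While $|H|\le2C_1\eps L$, it falls by at least $c\gamma\eps$ per iteration.
\item While $H<-2C_1\eps L$, we have $|H(\beta^+)|\ge(1+c\gamma/2)|H(\beta)|$.
\end{itemize}
Each stage lasts at most $CL/\gamma$ iterations. \qed

\subsection{Proof of Lemma \ref{lem:global}}\label{app:global}

Call $\beta$ a \emph{stalling point} if
\begin{equation}\label{eqn:stall}
\ip{b(\beta)}{h}=\sum_ea_e\,{\rm sign}(z_e)(Dh)_e\quad\text{for all }h\in V(\beta).
\end{equation}
Suppose two stalling points have the same sign vector, and let $h$ be their difference. Subtracting the two equations gives $Xh=0$. Hence the set $\mathcal N$ of values of $b$ at stalling points outside $S$ is finite.

Suppose a stalling point has $b(\beta)=D^T\Lambda\bar u$ with $\|\bar u\|_\infty\le1$. Taking $h=\beta$ in \eqref{eqn:stall} gives $\bar u_ez_e=|z_e|$ for all $e$, so $\beta\in S$. Therefore there is $\alpha\in(0,1]$ such that $D^T\Lambda\bar u\in\mathcal N$ implies $\|\bar u\|_\infty\ge1+\alpha$. Take $\bar\Lambda=\Lambda$, and take $\theta$ as in Lemma \ref{lem:escape}.

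\emph{Roundings exist near $\mathcal N$.} For a vector $\bar u$, let $g(\bar u)$ be the least nonzero number among the $|\bar u_e\pm1|$. For each $\bar b\in\mathcal N$, cover the compact set $\{\bar u:D^T\Lambda\bar u=\bar b,\ \|\bar u\|_\infty\le U\}$ by finitely many open cubes, with centers $\bar u$ in the set and half-widths $\min\{\theta,g(\bar u)/2\}$. Let $\gamma\le\theta$ be a positive lower bound for all these half-widths. The center of a cube is then a rounding of each point of the cube. By compactness there is $\eta>0$ such that the cubes for $\bar b$ contain every $u$ with $\|u\|_\infty\le U$ and $\|D^T\Lambda u-\bar b\|\le2\eta$. Decrease $\eta$ so that distinct points of $\mathcal N$ are more than $3\eta$ apart.

\emph{Slow iterations occur only near $\mathcal N$.} We claim that there is $\zeta>0$ such that, for $\beta\in\ball$,
\[
\eps\le\zeta,\quad G\le\zeta,\quad\gap\ge\delta/2\qquad\Longrightarrow\qquad\|b-\bar b\|\le\eta\ \text{ for some }\bar b\in\mathcal N .
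\]
Otherwise there are counterexamples with $\eps\to0$ and $G\to0$ that converge to some $\bar\beta\notin S$. For $h\in V(\bar\beta)$, the norms $\|h\|_M$ stay bounded along this sequence, so $\ip{\rho}{h}\to0$. In the limit this is \eqref{eqn:stall} at $\bar\beta$. Thus $b(\bar\beta)\in\mathcal N$, a contradiction. By Proposition \ref{prop:step}, we may decrease $\zeta$ so that $G\le\zeta$ also implies $\|D^T\Lambda u-b\|\le\eta$ and $\|b(\beta^+)-b\|\le\eta$.

\emph{Counting.} Let $\eps\le\zeta$, and consider the iterations before $\gap$ first falls below $\delta/2$. By Proposition \ref{prop:step}(i), at most $C/\zeta^2$ of them have $G>\zeta$. These split the others into at most $C/\zeta^2+1$ runs of consecutive iterations. Within a run $\bar b$ cannot change, by the separation of $\mathcal N$, and every multiplier has a rounding with $\|\bar u\|_\infty\ge1+\alpha$. By Lemma \ref{lem:escape}, each run has length at most $CL/\gamma$. Hence $\gap<\delta/2$ at some iteration $r\le C_\delta L$. Since $f_\eps$ does not increase, all later iterates have $\gap\le\delta/2+C\eps L$. This is at most $\delta$ for small $\eps$. \qed

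\subsection{Proof of Lemma \ref{lem:grad}}\label{app:grad}

Let $\hb\in S$ and $\hat z=D\hb$. We have $z_e^2/w_e\ge|z_e|-\eps$ and $z_e\hat z_e/w_e\le|\hat z_e|(1-\eps/w_e)$. With convexity of the squared error, these give
\begin{equation}\label{eqn:test}
\ip{\rho}{\hb-\beta}\ge\gap-a_+\eps+\eps\sum_ea_e\frac{|\hat z_e|}{w_e}.
\end{equation}
Thus $G\|\beta-\hb\|_M\ge\gap/2$ when $\gap\ge2a_+\eps$. It remains to find $\hb\in S$ with $\|\beta-\hb\|_M^2\le C\sqrt\gap$, and with $\|\beta-\hb\|_M^2\le C\gap$ in the regular case.

There are $\eta,\delta_0>0$ with the following property: if $\beta\in\ball$ and $\gap\le\delta_0$, then some $\hb^0\in S$ has $D\hb^0=0$ on $Z=\{e:|z_e|\le\eta\}$. Otherwise take a convergent sequence of counterexamples with $\eta,\delta_0\to0$ and a common $Z$. Its limit would be such a minimizer.

The linear system
\[
\hb\in K,\qquad X\hb=\mu,\qquad|\hat z_e|\le|z_e|\quad(e\in Z)
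\]
is solved by $\hb^0$, and $\beta$ violates it by at most $C(q+P)$. By (F2), it has a solution with $\|\beta-\hb\|\le C(q+P)\le C\sqrt\gap$. On $Z$ we have $(z_e-\hat z_e)^2/w_e\le2|z_e-\hat z_e|$, and off $Z$ we have $w_e\ge\eta$. Hence $\|\beta-\hb\|_M^2\le C\sqrt\gap$.

Now let the problem be regular. Apply (F2) to the system $\tilde\beta\in K$, $|(D\tilde\beta)_e|\le|z_e|$ for all $e$, which is solved by $0$. We get a solution with $\|\beta-\tilde\beta\|\le CP$, and as before $\|\beta-\tilde\beta\|_M^2\le CP$. By regularity, $X\tilde\beta-\mu=Xh$ for some $h\in V(\hb^0)$. There are finitely many such subspaces, so we can take $\|h\|\le C(q+P)$.

If $(Dh)_e\ne0$, then $|z_e|>\eta$. After decreasing $\delta_0$, the numbers $(D\tilde\beta)_e$ and $(D\tilde\beta-Dh)_e$ are therefore nonzero and of the same sign at every such $e$. So $\hb=\tilde\beta-h$ lies in $K$, and hence in $S$. Finally,
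\[
\|\beta-\hb\|_M^2\le CP+C(q+P)^2/\eta\le C\gap.
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:merit}}\label{app:merit}

The bound $F\le C$ is clear. For $e\notin T$, (F2) gives $|z_e|\le C\,{\rm dist}(\beta,K)\le CP$. Since $\log(1+x)\le\sqrt x$, the term subtracted in $F$ is at most $C\sqrt{\eps P}\le P/2+C\eps$. Hence $F\ge\gap/2-C\eps$.

For any $\sigma>0$,
\[
\eps\log_+\frac{w_e^+}{\sigma}-\eps\log_+\frac{w_e}{\sigma}\le\frac{\eps|(D\Delta)_e|}{\max(w_e,\sigma)}\le\frac{(D\Delta)_e^2}{4w_e}+\frac{\eps^2}{\sigma}.
\]
Up to terms that do not depend on $\beta$,
\[
\gap=f_\eps+\eps\sum_ea_e\log_+\frac{w_e}{\eps},\qquad F=f_\eps+\eps\sum_{e\in T}a_e\log_+\frac{w_e}{\sqrt\eps}.
\]
So Proposition \ref{prop:step}(i), with $\sigma=\eps$ and $\sigma=\sqrt\eps$, gives \eqref{eqn:decE} and \eqref{eqn:decF}.

Finally, suppose that $\gap\le\delta_0$ and that $x=F/\eps$ is large. If $\gap\ge F/2$, Lemma \ref{lem:grad} gives $G^2\ge cF^{3/2}$. Otherwise $q\le\sqrt{\eps x}$, and the second term in the definition of $F$ is at least $F/2$. Hence $\underline w=\min_{e\in T}w_e$ satisfies $\underline w\le\sqrt\eps\exp(-x/(2a_+))$. Fix $d\in K$ such that $Dd$ has support $T$. Since $\ip{b^*}{d}=\sum_ea_e|(Dd)_e|$,
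\[
\ip{\rho}{d}\ge\sum_ea_e|(Dd)_e|\Big(1-\frac{|z_e|}{w_e}\Big)-Cq\ge\frac{c\eps}{\underline w}-C\sqrt{\eps x}\ge\frac{c\eps}{2\underline w}
\]
for large $x$. Also $\|d\|_M^2\le C/\underline w$. Therefore
\[
G^2\ge c\eps^2/\underline w\ge c\eps^{3/2}\exp(x/(2a_+))\ge cF^{3/2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:center}}\label{app:center}

\emph{The limit.} At $\beta=\hb_\eps$ we have $\rho=0$. So \eqref{eqn:test} with $\hb=\beta^\circ$ gives $\gap\le a_+\eps$ and $w_e\ge c$ on $T_0$. Every limit point $\bar\beta$ of $\hb_\eps$ thus lies in $S$ and has $u_e^*(D\bar\beta)_e>0$ on $T_0$. Let $h\in S-S$. Then $Xh=0$, $Dh$ vanishes off $T_0$, and $\sum_ea_eu_e^*(Dh)_e=\ip{b^*}{h}=0$. Hence, for small $\eps$,
\[
0=\ip{\rho}{h}=\sum_{e\in T_0}a_e\Big(u_e^*-\frac{z_e}{w_e}\Big)(Dh)_e=\eps\sum_{e\in T_0}a_e\frac{u_e^*(Dh)_e}{w_e}.
\]
Dividing by $\eps$ and passing to the limit gives $\sum_{e\in T_0}a_e(Dh)_e/(D\bar\beta)_e=0$. This first-order condition forces $\bar\beta=\beta^\circ$.

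\emph{The rate.} For $\beta\in\ball$ let $h=\hb_\eps-\beta$ and $x_e=|(Dh)_e|/w_e$, and put
\[
Y=\frac{f_\eps(\beta)-f_\eps(\hb_\eps)}{\eps},\qquad\Omega=\sum_ea_e\{x_e-\log(1+x_e)\}.
\]
Taylor's formula with $\phi''(z_e+t)\ge\eps/(w_e+|t|)^2$ gives $\eps(Y+\Omega)\le\ip{\rho}{h}\le G\|h\|_M$. The inequality $x-\log(1+x)\ge x^2/(2+2x)$ gives $\|h\|_M^2\le C\Omega$. Therefore $Y+\Omega\le CG^2/\eps^2$.

For $r\ge C\eps^{-1/2}$, Theorem \ref{thm:main} gives $\gap\le C\eps$. Using $\log^2(1+x)\le2\{x-\log(1+x)\}$, we then have
\[
Y\le\gap/\eps+\sum_ea_e\log(1+x_e)\le C+C\sqrt\Omega .
\]
Thus $Y^2\le C(Y+\Omega)$, and Proposition \ref{prop:step}(i) yields $Y^+\le Y-c\eps(Y+Y^2)$. As long as $Y$ is positive, $1/Y$ grows by at least $c\eps$ per iteration. So $Y\le1$ by iteration $C/\eps$, and afterwards $Y\le C\exp(-c\eps r)$. Since $\phi''\ge c\eps$ on the relevant range, $\|h\|^2\le CY$. For $r\le C/\eps$, the claimed bound follows from boundedness.

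\emph{The lower bound.} Let $\hb\in S\setminus\{\beta^\circ\}$, $d=(\hb-\beta^\circ)/2$ and $\beta^{(0)}=\hb_\eps+d$. For small $\eps$ we have $\|\beta^{(0)}\|\le R$, and both $\beta^{(0)}$ and $\hb_\eps$ satisfy $u_e^*z_e\ge c$ on $T_0$. They have the same $z_e$ off $T_0$ and the same $X\beta$. By \eqref{eqn:gap} their values of $f$ agree, so $Y\le C$ at $\beta^{(0)}$. Proposition \ref{prop:step}(i) and the Cauchy--Schwarz inequality give $\|\beta^{(r)}-\beta^{(0)}\|\le C\sqrt{r\eps}$. This is at most $\|d\|/2$ for $r\le c/\eps$, while $\beta^{(0)}\to\beta^\circ+d$. \qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

\emph{The grid.} Let $\sigma=1/(13(p+1)^2)$ and $n_0=\lceil2\lambda_1(1+U)/(\theta a_-)\rceil$. By Dirichlet's approximation theorem, there is a positive integer $n_1\le1/\sigma$ such that $n_1n_0\lambda_2/\lambda_1$ is within $\sigma$ of an integer. Put $\tau=\lambda_1/(n_0n_1)$, so that
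\[
c\theta\le\tau\le\frac{\theta a_-}{2(1+U)} .
\]
Let $\bar a_e$ be the multiple of $\tau$ nearest to $a_e$. Then $|\bar a_e-a_e|\le\sigma\tau$, and in particular $a_e/2\le\bar a_e\le2a_e$.

\emph{Partial sums.} Denote by $u_j$ the entry of $u$ that belongs to $\beta_j$, and by $v_j$ the entry that belongs to $\beta_{j+1}-\beta_j$. Set $v_0=v_p=0$. For $0\le j\le p$, let $A_j=\lambda_1\sum_{i\le j}u_i$. Let $B_j$ and $B_j^0$ be the sums of the first $j$ entries of $D^T\Lambda u$ and of $b^0$. Since $(D^T\Lambda u)_j=\lambda_1u_j+\lambda_2(v_{j-1}-v_j)$,
\begin{equation}\label{eqn:diff}
\lambda_1u_j=A_j-A_{j-1},\qquad\lambda_2v_j=A_j-B_j .
\end{equation}
We assume $\|D^T\Lambda u-b^0\|_1\le\sigma\tau$, so that $|B_j-B_j^0|\le\sigma\tau$.

\emph{The offset.} For real $\omega$ put $[x]=\tau\lfloor x/\tau+\omega\rfloor$. There is an open interval of $\omega$, of length $1/(p+1)$, on which no $B_j^0/\tau+\omega$ is an integer. Let $\mathcal I$ be its middle third. For $\omega\in\mathcal I$, each $B_j/\tau+\omega$ is more than $2\sigma$ from the integers. Moreover $[B_j]=[B_j^0]$, and this value depends on neither $\omega$ nor $u$. Define $\bar b_j=[B_j^0]-[B_{j-1}^0]$. The length of $\mathcal I$ exceeds $4\sigma(p+1)$. So we can choose $\omega\in\mathcal I$, depending on $u$, for which every $A_j/\tau+\omega$ is also more than $2\sigma$ from the integers.

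\emph{The rounding.} By \eqref{eqn:diff}, each $a_eu_e$ is a difference $x-x'$ of two of the numbers $A_j,B_j$. Define $\bar u_e$ by $\bar a_e\bar u_e=[x]-[x']$. Since $A_0=B_0$ and $A_p=B_p$, we get $D^T\bar\Lambda\bar u=\bar b$. By the choice of $\omega$,
\[
|a_eu_e-\bar a_e\bar u_e|\le(1-4\sigma)\tau .
\]
It follows that $|u_e-\bar u_e|\le\tau(1+U)/\bar a_e\le\theta$. If $\bar u_e\ne s$ with $s=\pm1$, then $\bar a_e(\bar u_e-s)$ is a nonzero multiple of $\tau$, and it differs from $a_e(u_e-s)$ by at most $(1-3\sigma)\tau$. So $u_e-s$ has the sign of $\bar u_e-s$, and its absolute value is at least $\gamma=3\sigma\tau/a_+\in[c\theta,\theta]$. This proves \eqref{eqn:round}. \qed

\end{document}
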